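\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\lf}{\ell_{\mathrm f}}
\newcommand{\vf}{v_{\mathrm f}}
\newcommand{\bg}{\bar g}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\uref}{u_{\mathrm{ref}}}
\newcommand{\kk}{\mathsf k}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the closed-loop guarantees of\\
robust adaptive MPC with Gaussian process models}
\author{Claude}
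\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the robust adaptive model predictive control (MPC)
scheme of Dubied, Lahr, Zeilinger and K\"ohler for Gaussian process (GP) models
is recursively feasible, satisfies the constraints, and has nominal
trajectories that converge to the reference, with high probability. The setting
is theirs: an unknown function of bounded kernel norm, sub-Gaussian noise, a
contraction metric on the constraint set, suitable terminal ingredients,
initial feasibility, and existence of minimizers and solutions. We also state
four conditions that their proof uses implicitly: non-degenerate constraint
tightening, a model selection that respects the terminal constraint, and, for
convergence, a terminal cost bounded from below and uniformly bounded nominal
velocities. Examples show that the first, second and fourth cannot be omitted.
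The main step moves one geodesic along the true dynamics and splits it at the
tube radius. It needs no Lipschitz estimate of the model error, so the
corresponding correction of the contraction rate can be set to zero.
\end{abstract}

\section{Introduction}

Robust model predictive control (MPC) handles uncertain dynamics by planning a
nominal trajectory together with a tube that contains the true
state~\cite{rawlings}. For nonlinear systems, such tubes can be built from
contraction metrics~\cite{lohmiller,manchester,singh}. Dubied, Lahr, Zeilinger
and K\"ohler~\cite{dubied} combine this construction with Gaussian process (GP)
models that are updated online. Their main result~\cite[Thm.~4]{dubied} asserts
recursive feasibility, constraint satisfaction and convergence with a
prescribed probability. In this paper, we give a simpler proof of that result.

The proof in~\cite{dubied} follows the analysis of parametric uncertainty by
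Sasfi, Zeilinger and K\"ohler~\cite{sasfi}. It differentiates the Riemannian
energy along a family of systems that interpolates between the nominal and the
true dynamics. The model error then acts along a whole geodesic, and a separate
Lipschitz estimate is needed to control it. This estimate lowers the
contraction rate, as it does in~\cite{chou}. A containment lemma imported
from~\cite{sasfi} and two first-crossing arguments then give the tube and its
nestedness.

Two recent papers simplify related tube estimates. Berrueta et
al.~\cite[Cor.~1]{berrueta} transport a geodesic along a contracting flow and
account for an inconsistent reference by a short segment at one endpoint. We
use the same device. Their result assumes a smooth closed-loop vector field
that contracts on an open neighbourhood of a tube of fixed radius. It does not
apply here, since contraction is known only on the closed constraint set, which
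the tube may touch, and since the geodesic feedback need not be continuous.
De Jong and Lazar~\cite{dejong} extend the containment lemma to arbitrary
curves in a discrete-time scheme, and point out that it needs positive
tightening constants.

\medskip
\textit{Contribution:} We prove the guarantees of~\cite{dubied} under
Assumptions~1--3 of that paper and the conditions (C1)--(C4) listed in the
abstract (Thm.~\ref{thm:main}). These conditions are not part of the statement
in~\cite{dubied}, but its proof relies on them, and without (C1), (C2) or (C4)
the statement is false. The proof
\begin{enumerate}
\item regards the nominal trajectory as a perturbed trajectory of the
\emph{true} system, so that the model error enters at a single point;
\item splits the geodesic at the tube radius, so that one Gronwall estimate
gives the tube, without differentiability of the distance or contraction
outside the constraint set (Thm.~\ref{thm:tube});
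\item updates the GP models before appending the terminal input, so that
recursive feasibility reduces to the sign of one integral.
\end{enumerate}
Apart from elementary analysis, we import only the GP regression bound of
Fiedler, Scherer and Trimpe~\cite{fiedler}, which~\cite{dubied} also quotes
without proof.

\medskip
\textit{Outline:} Section~\ref{sec:setup} contains the problem setup.
Section~\ref{sec:mpc} recalls the scheme and states the results, and
Section~\ref{sec:examples} gives the three examples. The proofs are in
Appendix~\ref{app:proofs} and do not depend on the examples.

\medskip
\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and
$\norm{x}_M=\sqrt{x^\top Mx}$. The relation $P\preceq Q$ means that $Q-P$ is
positive semi-definite. Inequalities between functions hold pointwise. Dots
denote time derivatives and primes on curves denote derivatives in arc length.

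\section{Problem setup \& preliminaries}\label{sec:setup}

\subsection{Problem setup}

The system is
\begin{equation}\label{eq:system}
\dot x=f_w(x,u,g,d):=f(x)+B(x)u+Gg(x)+E(x)d,\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, and a disturbance $d(t)$ in a compact
set $\D$. The function $g:\R^n\to\R$ is unknown, and $G\in\R^n$. The constraint
set
\[
\Z=\{(x,u)\mid h_j(x,u)\le0,\ j=1,\dots,r\}
\]
is compact, and $\Z_x$ is its projection on the state. The maps $f,B,E,g,h_j$
are continuously differentiable. A nominal model $\bg$ determines the dynamics
$\bar f(z,v,\bg):=f_w(z,v,\bg,0)$, a reference steady state
$(\xref(\bg),\uref(\bg))$ in $\Z$, and the stage cost
\[
\ell(z,v,\bg)=\norm{z-\xref(\bg)}_{Q_c}^2+\norm{v-\uref(\bg)}_{R_c}^2,
\]
where $Q_c$ and $R_c$ are positive definite.

As in~\cite{dubied}, we take for granted that minimizing geodesics, closed-loop
solutions, and minimizers of feasible control problems exist. Uniqueness is not
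needed. Solutions are absolutely continuous and satisfy their differential
equations almost everywhere.

\subsection{Model learning with Gaussian processes}

\begin{assumption}\label{asm:data}
(i) The data are $y_i=g(x_i)+\varepsilon_i$, $i\ge1$. For some filtration
$(\mathcal F_i)$, the point $x_i$ is $\mathcal F_{i-1}$-measurable, and
$\varepsilon_i$ is $\mathcal F_i$-measurable and $R$-sub-Gaussian given
$\mathcal F_{i-1}$.
(ii) The function $g$ has norm at most $B_g$ in the reproducing kernel Hilbert
space of a kernel $\kk$ on $\R^n$.
(iii) On $\Z_x$, the derivative $\partial g/\partial x$ takes values in a
compact set $\mathbb S$.
\end{assumption}

Fix $\sigma>0$ and $p\in(0,1)$, and put $\bar\sigma=\max\{1,\sigma\}$. Let
$K_N=[\kk(x_i,x_j)]_{i,j\le N}$, $\kk_N(x)=[\kk(x_i,x)]_{i\le N}$ and
$Y_N=[y_i]_{i\le N}$, and define
\begin{align*}
\mu_N(x)&=\kk_N(x)^\top(K_N+\sigma^2I)^{-1}Y_N,\\
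\sigma_N^2(x)&=\kk(x,x)-\kk_N(x)^\top(K_N+\sigma^2I)^{-1}\kk_N(x),\\
\beta_N&=B_g+\frac R\sigma
\sqrt{\ln\det\bigl(\tfrac{\bar\sigma^2}{\sigma^2}K_N+\bar\sigma^2I\bigr)-2\ln p}.
\end{align*}

\begin{lemma}[{\cite[Thm.~1]{fiedler}}]\label{lem:gp}
Under Assumption~\ref{asm:data}(i)--(ii), the event
\[
\mathcal E:=\bigl\{|g(x)-\mu_N(x)|\le\beta_N\sigma_N(x)
\text{ for all $x\in\R^n$ and all $N$}\bigr\}
\]
has probability at least $1-p$.
\end{lemma}

This is the only probabilistic statement that we use. Should the controller
stop because of infeasibility, we continue the data with noise-free samples at
a fixed point. Thus $\mathcal E$ is defined without presupposing feasibility.

\section{Robust adaptive GP-MPC}\label{sec:mpc}

We first state a deterministic tube estimate (Sec.~\ref{sec:tube}). We then
recall the controller of~\cite{dubied} (Sec.~\ref{sec:ocp}) and state its
closed-loop properties (Sec.~\ref{sec:properties}).

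\subsection{Tube construction using contraction metrics}\label{sec:tube}

\begin{assumption}\label{asm:ccm}
There are a continuously differentiable, positive definite matrix function $M$
on $\R^n$, a continuous gain $K:\R^n\to\R^{m\times n}$, and $\rho>0$, such that
for all $(x,u)\in\Z$, $g_x\in\mathbb S$ and $d\in\D$,
\begin{equation}\label{eq:ccm}
\dot M+\Acl^\top M+M\Acl\preceq-2\rho M,\qquad
\Acl:=\frac{\partial f_w}{\partial x}\Big|_{(x,u,0,d)}+B(x)K(x)+Gg_x .
\end{equation}
Here $\dot M$ is the derivative of $M$ at $x$ in the direction $f_w(x,u,g,d)$.
\end{assumption}

Let $V(x,z)$ be the Riemannian distance, that is, the least length
$\int\norm{\gamma'}_{M(\gamma)}\dd s$ of a curve from $z$ to $x$. Lipschitz
curves and piecewise smooth curves give the same distance. Let
$\gamma:[0,V(x,z)]\to\R^n$ be a minimizing geodesic from $z$ to $x$,
parametrized by arc length. The feedback is
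\begin{equation}\label{eq:feedback}
\kappa(x,z,v):=\gamma^u(V(x,z)),\qquad
\gamma^u(s):=v+\int_0^sK(\gamma(\tilde s))\gamma'(\tilde s)\dd\tilde s .
\end{equation}
The constraints are tightened by the constants
\[
c_j:=\max_{(x,u)\in\Z}\norm{\eta_j(x,u)^\top}_{M(x)^{-1}},\qquad
\eta_j:=\frac{\partial h_j}{\partial x}+\frac{\partial h_j}{\partial u}K .
\]
We require that they are not degenerate:
\begin{itemize}
\item[(C1)] For each $j$, either $c_j>0$, or $\eta_j$ vanishes on a
neighbourhood of $\Z$.
\end{itemize}

\begin{theorem}\label{thm:tube}
Suppose that Assumptions~\ref{asm:data}(iii) and~\ref{asm:ccm} and
condition~(C1) hold. Let $z_t$ and $\delta_t\ge0$ be absolutely continuous on
$[0,T]$, and let $v_t$ be an input such that
\begin{align}
h_j(z_t,v_t)+c_j\delta_t&\le0
&&\text{for all $t$ and $j$,}\label{eq:tight}\\
\dot\delta_t&\ge-\rho\delta_t+\norm{\dot z_t-f_w(z_t,v_t,g,d(t))}_{M(z_t)}
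&&\text{for almost all $t$.}\label{eq:super}
\end{align}
Then every solution of~\eqref{eq:system} with $u(t)=\kappa(x(t),z_t,v_t)$ and
$V(x(0),z_0)\le\delta_0$ satisfies
\[
V(x(t),z_t)\le\delta_t\quad\text{and}\quad(x(t),u(t))\in\Z
\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

No nominal model appears in Theorem~\ref{thm:tube}. The controller
enforces~\eqref{eq:super} by means of an error bound $w$ and the tube dynamics
\begin{equation}\label{eq:fdelta}
f_\delta(z,\delta,w):=-(\rho-L_G)\delta+G_Mw(z)+E_M,
\end{equation}
where $G_M:=\max_{x\in\Z_x}\norm{G}_{M(x)}$ and
$E_M:=\max_{x\in\Z_x,\,d\in\D}\norm{E(x)d}_{M(x)}$. In~\cite{dubied}, $L_G$ is
a particular Lipschitz constant of $Gg$. Here it is any non-negative number.

\subsection{Optimal control problem and model updates}\label{sec:ocp}

There are $N$ offline data points, and one more is collected at each sampling
time $t_k=k\Ts$, $k\ge1$. Model $i\ge0$ is the GP conditioned on the first
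$N+i$ points. Its confidence limits are
$g_i^\pm:=\mu_{N+i}\pm\beta_{N+i}\sigma_{N+i}$. A non-empty finite selection
$\I$ of models gives the error bound
\begin{equation}\label{eq:w}
\tilde w(z,\bg,\I):=\max\Bigl\{\min_{i\in\I}g_i^+(z)-\bg(z),\
\bg(z)-\max_{i\in\I}g_i^-(z)\Bigr\}.
\end{equation}
The horizon $\Tf$ is a positive multiple of $\Ts$. At time $t_k$, given a
selection $\I_k$, the controller solves
\begin{subequations}\label{eq:ocp}
\begin{align}
J_k:=\min_{z,v,\delta,\lambda}\ &\int_0^{\Tf}\ell(z_\tau,v_\tau,\bg_\tau)\dd\tau
+\lf(z_{\Tf},\bg_{\Tf})\\
\text{s.t.}\quad
&\bg_\tau=\textstyle\sum_{i\in\I_k}\lambda_{\tau,i}\,\mu_{N+i},\qquad
w_\tau=\tilde w(\cdot,\bg_\tau,\I_k),\label{eq:ocp-model}\\
&\dot z_\tau=\bar f(z_\tau,v_\tau,\bg_\tau),\qquad
\dot\delta_\tau=f_\delta(z_\tau,\delta_\tau,w_\tau),\label{eq:ocp-dyn}\\
&h_j(z_\tau,v_\tau)+c_j\delta_\tau\le0,\qquad
\tau\in[0,\Tf],\ j=1,\dots,r,\label{eq:ocp-tight}\\
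&(z_{\Tf},\delta_{\Tf},\bg_{\Tf},w_{\Tf})\in\Xf,\label{eq:ocp-term}\\
&V(x(t_k),z_0)\le\delta_0.\label{eq:ocp-init}
\end{align}
\end{subequations}
The input $v$ and the real weights $\lambda$ are constant on each interval
$[i\Ts,(i+1)\Ts)$ and keep their last values at $\Tf$.\footnote{The proof of
Theorem~\ref{thm:main} is unchanged if the values at $\Tf$ are separate
decision variables.} We mark the minimizer by $(\cdot)^\star_{\tau|k}$. The
applied input is
\begin{equation}\label{eq:input}
u(t_k+\tau)=\kappa\bigl(x(t_k+\tau),z^\star_{\tau|k},v^\star_{\tau|k}\bigr),
\qquad\tau\in[0,\Ts).
\end{equation}

The selection starts from $\I_0=\{0\}$ and is updated by
$\I_{k+1}=\I_k^-\cup\{k+1\}$. The set $\I_k^-$ is obtained from $\I_k$ by
discarding models that have zero weight throughout the optimal solution and are
not active in it~\cite[Alg.~4]{dubied}. We understand activity as follows:
\begin{itemize}
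\item[(C2)] A model is active if it attains the inner minimum or the inner
maximum in~\eqref{eq:w} at a point where the constraints evaluate $w$ for the
optimal solution. These points are the states $z^\star_{\tau|k}$,
$\tau\in[0,\Tf]$, and the points whose values of $w$
enter~\eqref{eq:ocp-term}.
\end{itemize}
The terminal set constructed in~\cite[Prop.~2]{dubied} evaluates $w$ only at
the terminal state. In that case, (C2) involves only the predicted states.

\subsection{Theoretical properties \& discussion}\label{sec:properties}

\begin{assumption}\label{asm:terminal}
For each $(z_0,\delta_0,\bg,w)\in\Xf$, the following hold.
\begin{itemize}
\item[(i)] For some constant input $\vf$, the solution of
$\dot z=\bar f(z,\vf,\bg)$, $\dot\delta=f_\delta(z,\delta,w)$ starting at
$(z_0,\delta_0)$ satisfies $h_j(z_\tau,\vf)+c_j\delta_\tau\le0$ on $[0,\Ts]$
for all $j$, as well as $(z_{\Ts},\delta_{\Ts},\bg,w)\in\Xf$ and
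\[
\int_0^{\Ts}\ell(z_\tau,\vf,\bg)\dd\tau\le\lf(z_0,\bg)-\lf(z_{\Ts},\bg).
\]
\item[(ii)] If $0\le\hat\delta\le\delta_0$ and $0\le\hat w\le w$, then
$(z_0,\hat\delta,\bg,\hat w)\in\Xf$.
\end{itemize}
\end{assumption}

Two further conditions are used only for convergence:
\begin{itemize}
\item[(C3)] The terminal cost $\lf$ is bounded from below on $\Xf$.
\item[(C4)] The nominal velocities satisfy $\norm{\dot z^\star_{\tau|k}}\le L$
for almost all $\tau\in[0,\Ts)$, with $L$ independent of $k$.
\end{itemize}
Condition~(C4) holds if the nominal dynamics used by the controller have a
common Lipschitz constant on $\Z$, since $\Z$ is compact and these dynamics
vanish at their references.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:data}--\ref{asm:terminal} and
conditions~(C1)--(C2) hold, with any $L_G\ge0$ in~\eqref{eq:fdelta}, and that
Problem~\eqref{eq:ocp} is feasible at $t_0=0$. Then on the event $\mathcal E$,
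and hence with probability at least $1-p$, the closed
loop~\eqref{eq:system},~\eqref{eq:input} has the following properties.
\begin{enumerate}
\item Recursive feasibility: Problem~\eqref{eq:ocp} is feasible at every $t_k$.
\item Constraint satisfaction: $(x(t),u(t))\in\Z$ for all $t\ge0$.
\item Convergence: Let
$e_k(\tau):=\bigl(z^\star_{\tau|k}-\xref(\bg^\star_{\tau|k}),\,
v^\star_{\tau|k}-\uref(\bg^\star_{\tau|k})\bigr)$.
Under (C3), $\sum_k\int_0^{\Ts}\norm{e_k}^2\dd\tau<\infty$. Under (C3) and
(C4), $e_k(\tau)\to0$ as $k\to\infty$, uniformly in $\tau\in[0,\Ts)$.
\end{enumerate}
\end{theorem}

With the value of $L_G$ from~\cite{dubied}, this gives the conclusions
of~\cite[Thm.~4]{dubied}. The proof keeps all weights when it shifts a
solution. It therefore also covers the non-adaptive scheme
of~\cite[Thm.~2]{dubied}, in which $\I_k=\{0\}$ and $\lambda=1$.

Each of (C1)--(C4) corresponds to a step of the original proof. The containment
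lemma~\cite[Prop.~5]{sasfi} treats $h_j$ as constant along the geodesic when
$c_j=0$, which is what (C1) provides. The feasibility argument
in~\cite[App.~A.5]{dubied} uses that the new error bound does not exceed the
old one after models have been discarded. Condition~(C2) asks for this only
where the bound is evaluated. The convergence argument there uses that the
optimal cost is bounded, cf.~(C3), and that Lipschitz continuity of $\bar f$
makes the nominal trajectories equicontinuous, cf.~(C4).

Theorem~\ref{thm:main} permits $L_G=0$. The reason is that~\eqref{eq:ccm}
already contains the term $Gg_x$, so the true system contracts at the full
rate~$\rho$. This observation is also what removes the Lipschitz lemma and the
interpolating family of systems from the proof.

The splitting of the geodesic replaces the first-crossing argument
of~\cite{dubied,sasfi}. That argument infers $\dot V>\dot\delta$ at the moment
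when the state leaves the tube, which fails for a tangential exit. We bound the
growth of $V-\delta$ slightly outside the tube instead. Applying Gronwall's
inequality to such an excess is a classical way to prove
invariance~\cite{redheffer}. The shifted candidate and the telescoping cost are
standard~\cite{rawlings} and are used in~\cite{dubied,sasfi} as well.

\section{Examples}\label{sec:examples}

Each example satisfies Assumptions~\ref{asm:data}--\ref{asm:terminal} and
violates one of the conditions. Throughout, $n=m=1$ and $f_w=-x+g(x)+d$, with
$g=0$, $\mathbb S=\{0\}$, $\D=[-1,1]$, $K=L_G=0$, and reference $(0,0)$. We
take $M=\rho=Q_c=R_c=\sigma=B_g=N=\Ts=\Tf=1$ and $\vf=0$. Thus $V=|x-z|$ and
$f_\delta=-\delta+w(z)+1$. In Examples~\ref{ex:select} and~\ref{ex:speed}, the
set $\Z=[-10,10]\times[-1,1]$ is described by affine inequalities.

\begin{example}[Without (C1), the constraints can be violated]
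Let $h_1=\max\{0,4x^2-1\}^2$ and $h_2=u^2-1$, so that $c_1=c_2=0$. Take
noise-free data, $\lf=0$, and $\Xf=\{z=0,\ \delta\ge0,\ \bg=0,\ w\ge0\}$.
Problem~\eqref{eq:ocp} is feasible at $x_0=1/2$, but $d=1$ drives the state out
of $\Z_x=[-1/2,1/2]$ at once.
\end{example}

\begin{example}[Without (C2), feasibility can be lost]\label{ex:select}
Suppose that activity is tested only at the predicted states. Take
$\kk(x,y)=\cos(x-y)$ and $x_0=x_1=d=\varepsilon_i=0$, so that all data lie at
the origin. With $i$ data points, $\mu_i=0$, $\sigma_i(0)=(i+1)^{-1/2}$ and
$\sigma_i(\pi/2)=1$. For small $R>0$, we have $\beta_1<\beta_2<\beta_3\le8$ and
$\beta_2\sigma_2(0)<\beta_1\sigma_1(0)$. Let $\lf=0$ and
\[
\Xf=\{z=0,\ 0\le\delta\le9,\ \bg=0,\ 0\le w\le\beta_1\}.
\]
The choice $z=v=\lambda=0$ is optimal at $t_0$ and $t_1$. At $t_1$, model~$0$
is inactive at the origin and is discarded. At $t_2$, we get
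$w(\pi/2)=\beta_2>\beta_1$, so Problem~\eqref{eq:ocp} is infeasible.
\end{example}

\begin{example}[Without (C4), pointwise convergence can fail]\label{ex:speed}
Take $\kk(x,y)=xy$, $x_1=1$, independent fair signs $\varepsilon_i=\pm1$,
$R=1$, and $p<1/2$. Let $x_0=2$ and $d=1$, so that $x(t)=1+e^{-t}$. The nominal
models are the functions $\theta x$, $\theta\in\R$. All models are active at
the origin, which the terminal set below evaluates, so none is discarded. On
$\mathcal E$, it follows that $0\le w(z)\le(|\theta|+H)|z|$ with
$H:=1/2+\beta_1/\sqrt2$.

Put $\theta_j=-He^j$ and $a_j=1-\theta_j$. Let $\Xf$ consist of the tuples for
which, for some integers $i\ge1$ and $j\ge0$,
\begin{gather*}
\bg(x)=\theta_jx,\qquad z=e^{-ia_j},\qquad\delta\ge0,\qquad
0\le w\le(|\theta_j|+H)\,|\cdot|,\\
\xi:=\delta+(1+e^{-j})z-1\le2e^{-i-j},
\end{gather*}
and let $\lf=z^2/(2a_j)+e^{-j}$. For $z>0$, the nominal dynamics give
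$\dot z=-a_jz$ and $\dot\xi\le-\xi$, which verifies
Assumption~\ref{asm:terminal}.

Since $\Tf=\Ts$, each solution of~\eqref{eq:ocp} uses a single nominal model.
At time $t_k$, the choice $z_0=1$, $\delta_0=e^{-k}$, $v=0$, $\theta=\theta_k$
is feasible with $(i,j)=(1,k)$ and costs at most $2e^{-k}$. Any solution with
$j<k$ costs at least $e^{1-k}$, which is more. By Theorem~\ref{thm:tube}, every
feasible solution has $\xi_{\Tf}\ge x(t_{k+1})-1=e^{-k-1}$, and hence
$i+j\le k+1$. Thus every minimizer has $(i,j)=(1,k)$, and $z^\star_{0|k}=1$ for
all $k$. This happens with probability at least $1-p>p$, although each nominal
model is Lipschitz continuous.
\end{example}

\section{Conclusion}

Under the assumptions of~\cite{dubied} and conditions (C1)--(C4), the
guarantees of the robust adaptive GP-MPC scheme follow from one deterministic
tube estimate and a shift of the optimal solution. The tube estimate uses the
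contraction of the true system and evaluates the model error only at the
nominal state. As a result, the contraction rate in the tube dynamics need not
be reduced. The effect of this smaller tube on control performance remains to
be measured.

\appendix
\section{Details of the proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:tube}}

We omit the time argument. Write $V=V(x,z)$, and let $(\gamma,\gamma^u)$ be the
path used in~\eqref{eq:feedback}. Part~I is the argument
of~\cite[Prop.~5]{sasfi}, applied to an initial segment of this path.

\medskip\noindent
\textbf{Part I [The path stays in $\Z$ up to arc length $\delta$]:}
The path starts in $\Z$ by~\eqref{eq:tight}. Let $\bar s\le\min\{V,\delta\}$ be
maximal such that it lies in $\Z$ on $[0,\bar s]$. The derivative of $h_j$
along the path is $\eta_j\gamma'$, which is at most $c_j$ on $[0,\bar s]$.
Hence
\[
h_j(\gamma(\bar s),\gamma^u(\bar s))\le h_j(z,v)+c_j\bar s\le-c_j(\delta-\bar s).
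\]
If $\bar s<\min\{V,\delta\}$, then the constraints with $c_j>0$ are strict at
$\bar s$, and the others are constant near $\bar s$ by~(C1). This contradicts
maximality, so $\bar s=\min\{V,\delta\}$.

\medskip\noindent
\textbf{Part II [The excess $\varphi:=V-\delta$ never becomes positive]:}
Let $P(x,u,d):=\frac12(\dot M+\Acl^\top M+M\Acl)$, evaluated with
$g_x=\partial g/\partial x$. By~\eqref{eq:ccm}, $P\preceq-\rho M$ on
$\Z\times\D$. Let $\Z^+$ be the closed unit neighbourhood of $\Z$. By
compactness, there are $C,b>0$ such that $P\preceq CM$ on $\Z^+\times\D$ and
such that the path has Euclidean speed at most $b$ while it is in $\Z^+$.

The distance is locally Lipschitz, so $\varphi$ is absolutely continuous in
time. Consider a time at which $0<\varphi\le1/b$, the functions $x,z,\delta,V$
are differentiable, and \eqref{eq:system} and~\eqref{eq:super} hold. By Part~I,
the path lies in $\Z$ on $[0,\delta]$, and therefore in $\Z^+$ on $[\delta,V]$.
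Evaluate the true vector field along it:
\[
F(s):=f_w(\gamma(s),\gamma^u(s),g,d),\qquad F'=\Acl\gamma',\qquad F(V)=\dot x .
\]
Since $\gamma$ has unit speed and $\gamma',F,F'$ are bounded, we may
differentiate the length of $\gamma+\alpha F$ under the integral at $\alpha=0$.
For $\alpha\downarrow0$, this length is
\[
V+\alpha\int_0^V\gamma'^\top P\gamma'\dd s+o(\alpha)
\ \le\ V+\alpha\,(-\rho\delta+C\varphi)+o(\alpha).
\]
The curve $\gamma+\alpha F$ ends at $x+\alpha\dot x$, at distance $o(\alpha)$
from $x(t+\alpha)$. It starts at $z+\alpha F(0)$, which a straight segment of
length $\alpha\norm{\dot z-F(0)}_{M(z)}+o(\alpha)$ joins to $z_{t+\alpha}$. The
triangle inequality and~\eqref{eq:super} give
\[
\dot V\le-\rho\delta+C\varphi+\norm{\dot z-F(0)}_{M(z)}\le\dot\delta+C\varphi .
\]
Thus $\dot\varphi\le C\varphi$ at almost every time with $0<\varphi\le1/b$.

We have $\varphi(0)\le0$. If $\varphi$ were positive somewhere, there would be
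times $t'<t''$ with $\varphi(t')=0$ and $0<\varphi\le1/b$ on $(t',t'']$. But
$e^{-Ct}\varphi$ is non-increasing on $[t',t'']$, which is impossible. Hence
$V\le\delta$ throughout, and Part~I gives
$(x,u)=(\gamma(V),\gamma^u(V))\in\Z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an outcome in $\mathcal E$. Then $g_i^-\le g\le g_i^+$ for all $i$,
so~\eqref{eq:w} gives
\begin{equation}\label{eq:error}
|g-\bg|\le\tilde w(\cdot,\bg,\I)\quad\text{on $\R^n$, for every $\bg$ and $\I$.}
\end{equation}
In particular, all error bounds are non-negative. Hence the linear equation
$\dot\delta=f_\delta$ has non-negative forcing and preserves $\delta\ge0$.

Suppose that Problem~\eqref{eq:ocp} is feasible at $t_k$, and let
$(z,v,\delta,\lambda)$ be the minimizer. We have $\delta\ge0$
by~\eqref{eq:ocp-init}, and then $z\in\Z_x$ by~\eqref{eq:ocp-tight}. Therefore
\[
\norm{\dot z-f_w(z,v,g,d)}_{M(z)}
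=\norm{G(\bg(z)-g(z))-E(z)d}_{M(z)}
\le G_Mw(z)+E_M\le\dot\delta+\rho\delta,
\]
by~\eqref{eq:error} and $L_G\delta\ge0$. So Theorem~\ref{thm:tube} applies on
the first sampling interval and yields
\begin{equation}\label{eq:step}
(x(t),u(t))\in\Z\ \text{ for }t\in[t_k,t_{k+1}),\qquad
V(x(t_{k+1}),z_{\Ts})\le\delta_{\Ts}.
\end{equation}

\medskip\noindent
\textbf{Part I [Recursive feasibility]:}
Keep $z$, $v$ and the weights of the retained models, and give model $k+1$ the
weight zero. This leaves $\bg$ unchanged. Let $w^-$ and $\hat w$ be the error
bounds for $\bg$ obtained from $\I_k^-$ and $\I_{k+1}$. By~(C2), $w^-$ agrees
with $w$ wherever the constraints evaluate it, so
\eqref{eq:ocp-dyn} and~\eqref{eq:ocp-term} hold with $w^-$. Adding a model
cannot increase~\eqref{eq:w}, so $0\le\hat w\le w^-$.

Let $\hat\delta$ solve the tube dynamics with $\hat w$ on $[\Ts,\Tf]$, starting
from $\hat\delta_{\Ts}=\delta_{\Ts}$. Then $\hat\delta\ge0$ and
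\[
\delta_\tau-\hat\delta_\tau
=G_M\int_{\Ts}^\tau e^{-(\rho-L_G)(\tau-s)}
\bigl(w^-_s(z_s)-\hat w_s(z_s)\bigr)\dd s\ \ge\ 0 .
\]
Thus \eqref{eq:ocp-tight} holds with $\hat\delta$ on $[\Ts,\Tf]$, and
$(z_{\Tf},\hat\delta_{\Tf},\bg_{\Tf},\hat w_{\Tf})\in\Xf$ by
Assumption~\ref{asm:terminal}(ii). Starting from this tuple, use
Assumption~\ref{asm:terminal}(i) to extend the trajectory to $\Tf+\Ts$ with
frozen weights. Shifted by $\Ts$, the result satisfies
\eqref{eq:ocp-model}--\eqref{eq:ocp-term} for the selection $\I_{k+1}$. It
satisfies~\eqref{eq:ocp-init} at $t_{k+1}$ by~\eqref{eq:step}. By induction,
Problem~\eqref{eq:ocp} is feasible at every $t_k$.

\medskip\noindent
\textbf{Part II [Constraint satisfaction]:}
By Part~I, \eqref{eq:step} holds for every $k$.

\medskip\noindent
\textbf{Part III [Convergence]:}
The cost does not depend on $\delta$ or $w$, and by
Assumption~\ref{asm:terminal}(i) the extension does not increase it. The
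candidate from Part~I therefore gives
\[
J_{k+1}\le J_k-\int_0^{\Ts}
\ell(z^\star_{\tau|k},v^\star_{\tau|k},\bg^\star_{\tau|k})\dd\tau .
\]
By~(C3), the values $J_k$ are bounded from below. Summing over $k$ and using
that $Q_c$ and $R_c$ are positive definite, we obtain
$\sum_k\int_0^{\Ts}\norm{e_k}^2\dd\tau<\infty$. The input and the nominal model
are constant on $[0,\Ts)$, so (C4) gives $\norm{\dot e_k}\le L$ there. A
function exceeds its mean by at most its total variation. Applied to
$\norm{e_k}^2$, this gives
\[
\sup_{\tau\in[0,\Ts)}\norm{e_k(\tau)}^2
\le\frac1{\Ts}\int_0^{\Ts}\norm{e_k}^2\dd\tau
+2L\int_0^{\Ts}\norm{e_k}\dd\tau .
\]
Both terms tend to zero, the second by the Cauchy--Schwarz inequality. \qed

\end{document}
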